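# Inter-Event Time Limits for Fixed-Time Consensus of Multiagent Systems with Linear-Growth Uncertainty and Unknown States

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long the inter-event times of a fixed-time consensus controller can be. The followers have order $n\ge2$, exact measurements, and unknown time-varying nonlinearities with a known triangular linear growth bound. From a deadline $T$ on, they must stay within a prescribed band around a leader with bounded output and velocity. For initial states of size $R\to\infty$, the best worst-case minimum inter-event time is
$$(1+o(1))\,\frac{T\ln\ln R}{\nu\ln R},$$
where $\nu=\lfloor n/2\rfloor$ for event-triggered state feedback and $\nu=n$ for time-triggered state feedback. For event-triggered output feedback, the same law holds with $\nu=1$ if $n=2$ and $\nu=4/3$ if $n=3$. For $n\ge4$, we obtain upper and lower bounds whose constants both exceed $\lfloor n/2\rfloor$ and differ by less than $2/n$. The impossibility results cover all deterministic causal controllers, and the constructions are distributed.

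**Index Terms:** Event-triggered control, fixed-time consensus, dwell time, output feedback, lower bounds.

## I. INTRODUCTION

Fixed-time control [2] asks for a settling time that does not grow with the initial state, while event-triggered control asks for few input updates. Zhou, Wang, Chen and Wang [1] combine the two for uncertain multiagent systems (MASs) with unmeasured states. They use an observer, adaptive backstepping, and a fixed-threshold trigger of the type introduced in [3]. Their lower bound on inter-event times involves an unspecified bound on the derivative of the command. It therefore leaves open how these times depend on the initial state, and what a better design could achieve.

Several works address the conflict between deadlines and sampling. Levant [4] showed that Euler discretization destroys global fixed-time stability, and Haimovich et al. [5] studied related obstacles in prescribed-time control. Polyakov, Efimov and Ping [6] retained practical fixed-time stability with a constant sampling period under bounded additive perturbations. Sampled fixed-time estimates for uncertain systems also appear in [7]. Xue and Guo [8] bounded the sampling periods that permit stabilization, and Baloul et al. [10] excluded a uniform dwell time for certain infinite-dimensional systems. Åström and Bernhardsson [9] quantified the advantage of event-based sampling for a scalar stochastic plant. However, to our knowledge, the optimal dependence of the dwell time on the initial state under a deadline has not been determined.

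We study this question under the triangular linear growth condition of Qian and Lin [11], with exact measurements. The contributions are as follows.

1. For state feedback, we find the optimal dwell time, including its leading constant. Event triggering improves on every preassigned schedule by the asymptotic factor $n/\lfloor n/2\rfloor$.
2. We prove that unknown states strictly shorten the optimal dwell time when $n\ge3$, and cost nothing to leading order when $n=2$. The output-feedback constant is found exactly for $n\le3$ and to within $2/n$ otherwise.
3. We construct distributed fixed-time controllers with dwell time of order $\ln\ln R/\ln R$, without prior knowledge of $R$. A fixed-threshold trigger permits only $O(1/R)$.

Two classical ideas are used. One is the description of an integrator chain by power moments [12], combined with the node count of Gaussian quadrature. The other is the comparison of disturbances that a controller cannot distinguish; see [13] for a recent use.

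Section II formulates the problem, and Section III constructs the controller. Section IV proves the main theorem. Sections V and VI give an example and the conclusion.

## II. PROBLEM DESCRIPTION

### A. Graph Theory

The leader is node $0$, and the followers are nodes $1,\dots,N$. An edge from $j$ to $i$ means that follower $i$ reads the output $y_j$.

*Assumption 1:* The graph contains a directed spanning tree rooted at the leader, and each follower $i$ knows its parent $\mathrm{pa}(i)$.

### B. System Description

Follower $i$ has order $n\ge2$ and obeys
$$\dot x_{i,m}=x_{i,m+1}+f_{i,m}(t,x_i),\quad 1\le m\le n,\qquad x_{i,n+1}=u_i,\quad y_i=x_{i,1}.\tag{1}$$

*Assumption 2:* The unknown $f_{i,m}$ are measurable in $t$ and locally Lipschitz in $x_i$, uniformly in $t$. For a known $L>0$,
$$|f_{i,m}|\le L(1+|x_{i,1}|+\dots+|x_{i,m}|),\qquad |y_0|,\ |\dot y_0|\le L .$$

Given $T,\kappa>0$, the objective is
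$$|y_i(t)-y_0(t)|\le\kappa\qquad\text{for all }t\ge T\text{ and all }i.\tag{2}$$

Controllers are deterministic and causal. Each $u_i$ is right-continuous and changes only at its update instants, the first of which is $0$. The controller has *dwell time* $h$ if consecutive updates of each follower are at least $h$ apart. We compare three classes:

- **S:** instants and values may depend on the history of all states.
- **O:** instants and values may depend on the history of all outputs.
- **TT:** instants are fixed in advance, and values may depend on the history of all states.

Let $h_{\rm S}(R)$, $h_{\rm O}(R)$ and $h_{\rm TT}(R)$ be the suprema of the dwell times with which the respective class can guarantee (2). The guarantee must hold for all $|x_i(0)|\le R$ and all data satisfying Assumption 2. Here the controller may be centralized and may know $R$. Put
$$q=\lfloor n/2\rfloor,\qquad H(R)=\frac{T\ln\ln R}{\ln R}.$$

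**Remark 1:** In [1], the nonlinearities are smooth and time-invariant, with no stated growth bound. Our class has a growth bound and allows time dependence. The lower bounds use this time dependence.

### C. Scaling and Moments

We write $|\cdot|$ for the maximum norm. Positive constants $c,C$ may change from line to line, but never depend on $h$ or $R$. All estimates are for sufficiently small $h$.

Drop the follower index and measure time in units of $h$. Set $z_m=h^{m-1}x_m$, $z=(z_1,\dots,z_n)$ and $Z=(z,z_{n+1})$, so that $z_{n+1}$ is the scaled input. Then
$$\dot z_m=z_{m+1}+g_m,\qquad |g_m|\le Lh\Big(h^{m-1}+\sum_{j\le m}h^{m-j}|z_j|\Big).\tag{3}$$
Call a measurable signal $g(t)$ *admissible* if it satisfies (3) along its trajectory. Every such signal comes from a function allowed by Assumption 2: clip $h^{-m}g_m(t)$ at the growth bound.

Throughout, $P$ is a real polynomial of degree at most $n$, and $\|P\|_t=\max_j|P^{(j)}(t)|$. Linear functionals of $P$ carry the dual norm. Norms at times a bounded distance apart are uniformly equivalent. Define
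$$\Lambda_t(P)=\sum_{j=0}^n(-1)^jz_{n+1-j}(t)P^{(j)}(t).$$

*Lemma 1:* If the scaled input jumps by $J_k$ at $t_k$, then
$$\Lambda_b(P)-\Lambda_a(P)=\sum_{a<t_k\le b}J_kP(t_k)+\int_a^b\sum_{j=1}^n(-1)^jg_{n+1-j}P^{(j)}\,dt.\tag{4}$$

*Proof:* Differentiate between updates. The terms without $g$ telescope because $P^{(n+1)}=0$. ∎

*Lemma 2:* (i) For fixed $b>0$, each of $[-b,0]$ and $[0,b]$ contains an interval of length $c$ on which $|P|\ge c\|P\|_0$.

(ii) If the input is constant on $[a,a+1)$, then $|Z(a)|\le C(1+\max_{[a,a+1]}|z_1|)$.

*Proof:* Part (i) follows from equivalence of norms and $|P'|\le C\|P\|_0$. For (ii), Gronwall's inequality shows that $z_1$ differs by at most $Ch(1+|Z(a)|)$ from the polynomial with derivatives $Z(a)$ at $a$. Apply (i). ∎

*Lemma 3:* Let $2p>n$, and let $t_1,\dots,t_p$ lie within $1/4$ of $p$ consecutive integers. Suppose $J_*=\min_i|J_i|>0$, and let the functional $\Delta$ satisfy $\|\Delta\|_{t_1}\le cJ_*$. Then there are $J_i',t_i'$ such that, for all $P$,
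$$\sum_iJ_i'P(t_i')=\sum_iJ_iP(t_i)-\Delta(P),\qquad |J_i'-J_i|+|J_i|\,|t_i'-t_i|\le C\|\Delta\|_{t_1}.$$
If $p=n+1$, one can take $t_i'=t_i$.

*Proof:* Use the unknowns $a_i=J_i'-J_i$ and $b_i=J_i(t_i'-t_i)$. The derivative of the left side at $(a,b)=0$ is the functional $\sum_i(a_iP(t_i)+b_iP'(t_i))$. This linear map of $(a,b)$ is onto, since a polynomial of degree less than $2p$ with $p$ double zeros vanishes. By compactness of the node positions, it has a uniformly bounded right inverse. Second derivatives are at most $C/J_*$ for $|a|,|b|\le J_*$, so the contraction principle gives the solution. The last assertion is Lagrange interpolation. ∎

## III. CONTROLLER DESIGN

We first specify the observer for class O. Suppose the input is constant on $[\sigma-s_0,\sigma]$, where $s_0\le1$. Subtract its known contribution from $z_1$, and interpolate the remainder at $n$ equally spaced points by a polynomial of degree less than $n$. Let $\hat z$ collect the derivatives of this polynomial at $\sigma$. The disturbance changes each sample by at most $\sum_m s_0^m\sup|g_m|$, so
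$$|\hat z-z(\sigma)|\le Cs_0^{1-n}\sum_{m=1}^ns_0^m\sup_{[\sigma-s_0,\sigma]}|g_m|.\tag{5}$$
In classes S and TT, take $\hat z=z(\sigma)$.

### A. Control Design

The controller maintains a plan of future input jumps. Moving a jump of size $J$ has an effect proportional to $J$. We therefore follow a decaying trajectory whose jumps remain large enough for their timing to be useful.

Choose the parameters as follows.

| Class | $p$ | $d$ | $\nu=p-2/d$ |
|---|---|---|---|
| S | $q+1$ | $2$ | $q$ |
| O | $q+1$ | $n$ | $q+1-2/n$ |
| TT | $n+1$ | $2$ | $n$ |

Set
$$\eta=1/\ln(1/h),\qquad \rho=(h/\eta)^{1/\nu},\qquad s_0=\rho^{1/d}.$$
Suppose the input is initially zero and $|z(0)|\le hA$, where $A\ge1$.

*Step 1 (initial plan):* For $k\ge0$, plan a jump $J_k$ at $t_k=k+1$, where
$$\sum_{k\ge0}J_kw^k=\frac{A(1-w)^{n+1}}{1+\rho w}.$$
The zero at $w=1$ gives $\sum_kJ_kP(t_k)=0$ for every $P$. Both factors have alternating coefficients, so
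$$S_k\le|J_k|\le2^{n+1}S_k,\qquad S_k:=A\rho^{\max\{k-n-1,0\}}.$$
Define the *defect* of the current plan by
$$\Delta_t(P)=\Lambda_t(P)+\sum_{t_i>t}J_iP(t_i).\tag{6}$$
By (4), executing a planned jump does not change the defect.

*Step 2 (correction):* At $\sigma_k=t_k-s_0$, compute the defect with $\hat z$ in place of $z$. Cancel it by applying Lemma 3 to jumps $k,\dots,k+p-1$. In class TT, keep their times fixed.

*Step 3 (update):* Execute jump $k$ at its corrected time. Return to Step 2 with the next index, stopping after the last $k$ for which $S_{k+1}\ge1$.

### B. Event-Triggered Controller

We also use a standard periodic controller. The integrator chain sampled with period one is controllable and observable, so it has a dead-beat output-feedback compensator. In *local mode*, this compensator receives $y_i$. In *tracking mode*, it receives $y_i-y_{\mathrm{pa}(i)}$.

Let $W$ collect the scaled plant and compensator states. In tracking mode, include all followers and replace $y_i$ by $y_i-y_0$. Without disturbances and leader motion, the sampled closed loop is block triangular with nilpotent diagonal blocks. It therefore reaches zero in $l=2nN$ steps. The remaining terms are bounded by $Ch(1+|W|)$, which gives, in either mode,
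$$\max_{0\le t\le l}|W(t)|\le C(|W(0)|+h),\qquad |W(l)|\le Ch(1+|W(0)|).\tag{7}$$
Call $l$ periods a *block*.

Fix $\varepsilon\in(0,1/2)$, then a small period $h_0$, and then a large $R_0$. In the original time, each follower runs four stages.

1. **Observation.** Hold $u_i=0$ on $[0,h_0]$. By Lemma 2(ii), $\hat R=\max\{R_0,C_0(1+\max_{[0,h_0]}|y_i|)\}$ bounds $|x_i(h_0)|$ for a constant $C_0$ depending on $h_0$. In class TT, replace $\hat R$ by its a priori bound in terms of $R$.
2. **Descent.** Run Steps 1–3 with $h=(1-\varepsilon)H(\hat R)/\nu$ and $A=\hat R/h$. Hold the last input for a further time $h$.
3. **Slowing down.** Run local blocks with periods $h,2h,4h,\dots$, capped at $h_0$, resetting the compensator each time. Put $T_1=T-lh_0$. When the next block would end after $T_1-h_0$, set $u_i=0$ until $T_1$.
4. **Tracking.** At $T_1$, reset the compensator and run tracking mode with period $h_0$ forever.

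## IV. STABILITY ANALYSIS AND LOWER BOUNDS

Put
$$\beta=\frac2{n-q+1},\qquad \nu_-=q+1-\beta,\qquad \nu_+=q+1-\frac2n .$$

**Theorem:** Let $n\ge2$, and let Assumptions 1 and 2 hold. As $R\to\infty$:

1. $h_{\rm S}(R)\sim H(R)/q$ and $h_{\rm TT}(R)\sim H(R)/n$.
2. $(1-o(1))H(R)/\nu_+\le h_{\rm O}(R)\le(1+o(1))H(R)/\nu_-$. In particular, $h_{\rm O}(R)\sim H(R)$ for $n=2$, and $h_{\rm O}(R)\sim\frac34H(R)$ for $n=3$.
3. In classes S and O, the controller of Section III keeps all signals bounded and achieves (2) from every initial state, without knowing $R$. For all large $R$, its dwell time from initial states of size at most $R$ is at least $(1-2\varepsilon)H(R)/\nu$, with $\nu=q$ and $\nu=\nu_+$ respectively. After $T$, its period is independent of the initial state.

**Proof:** Part A proves achievability. Parts B–D prove that longer dwell times are impossible.

### A. Convergence of the Controller

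Define
$$e_k=\eta\rho^{p-1}S_k=h\rho^{2/d-1}S_k.$$
Then $hS_k\le e_k\le\eta S_{k+p-1}\le\eta S_{k+1}$. We prove inductively that $\|\Delta_t\|_t\le C_1e_k$ between jump $k-1$ and $\sigma_k$. We also show that every planned jump stays within $O(\eta)$ of its initial time and within $O(\eta S_i)$ of its initial size. For $k=0$, the defect bound holds from time $0$ because $|z(0)|\le hA$.

Before jump $k$, as long as the defect is at most $S_{k+1}$, formula (6) applied to powers of $s-t$ gives
$$|z_m(t)|\le C\big(S_k|t_k-t|^{n+1-m}+S_{k+1}\big).$$
Since $S_{k+1}\ge1$, within distance $3s_0$ before $t_k$ we have
$$|g_m|\le Ch\big(S_ks_0^{n+1-m}+S_{k+1}\big).\tag{8}$$
In class O, (5), (8) and $S_k\le S_{k+1}/\rho$ bound the estimation error by
$$Ch\big(S_ks_0^2+S_{k+1}s_0^{2-n}\big)\le Ce_{k+1}.$$
In the other classes the error is zero.

The estimated defect is thus $O(e_k)=O(\eta S_{k+p-1})$, so Lemma 3 applies. It moves $t_k$ by $O(\eta\rho^{p-1})<s_0/2$, so the corrected update is still in the future. Each jump is corrected at most $p$ times, which proves the assertion about the plan.

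After the correction, the true defect comes only from the estimation error. By (4) and (8), it grows by at most $Ch(S_ks_0^2+S_{k+1}s_0)\le Ce_{k+1}$ before $t_k$. Between $t_k$ and $\sigma_{k+1}$, formula (6) gives $|Z|\le CS_{k+1}$, so it grows by at most $ChS_{k+1}\le Ce_{k+1}$.

These bounds are $o(S_{k+1})$, so by continuity the condition used to derive them never fails. Their constants do not depend on $C_1$ once $h$ is small. Taking $C_1$ large closes the induction.

Stage 2 therefore ends with $|Z|\le C/\rho$, and its updates are at least $(1-O(\eta))h$ apart in the original time. Its duration is
$$h\Big(\frac{\ln A}{\ln(1/\rho)}+O(1)\Big)=(1-\varepsilon+o(1))T\qquad(\hat R\to\infty).$$

Since $h/\rho\le\eta$, estimate (7) shows that the first block of Stage 3 ends with $|z|\le1$. Doubling the period multiplies this norm by at most $2^n$, and the next block restores $|z|\le1$. The period reaches $h_0$ within time $O(h_0)$. For small $h_0$ and large $R_0$, this happens before the final wait, and $|W|\le C$ at $T_1$.

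Applying (7) repeatedly gives $|W|\le Ch_0\le\kappa$ from $T$ on. Finally, $\hat R$ is at most a constant times $1+R$, and $H(CR)\sim H(R)$ for every constant $C$. This proves statement 3 and the achievability half of statements 1 and 2.

### B. Reduction for the Lower Bounds

Suppose a controller with dwell time $h$ achieves (2) for radius $R$. Take $y_0=0$, and give all followers but one zero initial state and zero nonlinearity. Start the remaining follower at $(0,\dots,0,R)$. Its input is then a causal function of its own state, or of its own output in class O.

Use scaled time, and write $T'=T/h$. Discard this follower's updates after $T'+2$, and insert updates with zero jump at $T'+3,T'+4,\dots$. The new rule is causal and has dwell time one.

Let $a$ be the larger of $T'$ and the last retained update. Both rules apply the same constant input on $[a,a+1)$, where $|z_1|\le\kappa$. By Lemma 2(ii) and Gronwall's inequality, every admissible disturbance gives
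$$|Z(t)|\le C\qquad\text{for }T'+3\le t\le T'+n+3.\tag{9}$$

Now let $\nu=q$, $n$ or $\nu_-$ for class S, TT or O, respectively. For a small constant $c_*\le1$, redefine
$$\rho=c_*h^{1/\nu},\qquad E(t)=h^nR\rho^t,\qquad \tau_0=2n^2 .$$
Note that $h^n\ge\rho^{n^2}$. We will construct an admissible disturbance for which $|Z|\ge E/2$ at some update in the interval (9). This implies
$$\ln R\le\frac Th\Big(\frac1\nu\ln\frac1h+C\Big).$$
For fixed $\varepsilon>0$ and large $R$, the inequality fails at $h=(1+\varepsilon)H(R)/\nu$. A controller with a longer dwell time also has this dwell time, so the theorem will follow.

### C. Known States

Shift an update instant to $0$, and let $S=|Z(0)|$. We show that some admissible continuation satisfies
$$|Z(\tau)|\ge S\rho^\tau\tag{10}$$
at one of the next $\nu$ updates $\tau$. Iterating (10) from the initial state gives the required disturbance.

Compare two continuations. In the first, $g=0$. In the second, $g_n=\mu>0$ on an interval of length $c$ in $[0,1/2]$, and $g$ vanishes otherwise. Neither has an update in $(0,1)$.

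By Lemma 2(i) applied to $z_1$, the amplitude $\mu=ch^nS$ is always admissible on a suitable interval. If $|z_{n+1}(0)|\ge\theta S$ for a fixed $\theta>0$, the same lemma applied to $z_n$ permits $\mu=chS$.

Fix $k\le\nu$, and list the next $k$ update instants of both continuations. Their union has at most $n$ elements: $2k\le n$ in class S, and the lists coincide in class TT. Let $P(t)=\prod(1-t/\tau_j)$ over this union, and let $\tau^a,\tau^b$ be the last instants of the two lists. Subtracting the two identities (4) gives
$$\Lambda^b_{\tau^b}(P)-\Lambda^a_{\tau^a}(P)=-\int g_nP'\,dt\ge c\mu\Big(\frac1{\tau^a}+\frac1{\tau^b}\Big).$$
At either endpoint, $|\Lambda_\tau(P)|\le C\tau^n|z(\tau)|$. Hence one continuation satisfies
$$|z(\tau)|\ge c\mu\tau^{-n-1}\tag{11}$$
at its $k$th update.

If $|z_{n+1}(0)|\ge\theta S$, take $k=\nu$ and $\mu=chS$. Then $\tau\ge\nu$, and (11) implies (10) for small $c_*$.

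Otherwise take $k=1$ and $\mu=ch^nS$. If $\tau\ge\tau_0$, then (11) again implies (10). If $\tau<\tau_0$, the zero-input flow has a bounded inverse, so $|z(\tau)|\ge cS-C\theta S-C\mu$. Fixing $\theta$ small gives (10) in this case too. This completes statement 1.

### D. Unknown States

Here the disturbance changes the state just before an update without changing the output. The controller must then make the same update in both cases.

Shift an update to $0$. For $1\le\tau_1\le\dots\le\tau_q$, define
$$D=\max\{|\Lambda_0(P)|:\ \|P\|_0\le1,\ P(\tau_1)=\dots=P(\tau_q)=0\}.$$
This measures the part of the state that jumps at those instants cannot remove.

*Lemma 4:* Suppose $g=0$ on $[-1,0]$, and the scaled input is constant, of modulus $U$, on $[-1,0)$. Let $X=|z(0)|$, and suppose
$$0<\lambda\le\min\big\{X,\ hX^\beta\max\{X,U\}^{1-\beta}\big\}.$$
For any given new input value, there is an admissible $g$ on $[-1,0]$ with $\int|g|\le C\lambda$ that leaves $z_1$ unchanged on this interval. The resulting state satisfies
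$$D\ge c\lambda\ \text{ whenever }\tau_q\le q\tau_0,\qquad D\ge ch^n\lambda\tau_q^{-q}\ \text{ for all nodes}.\tag{12}$$

*Proof:* Write $z_j$ for the undisturbed values at $0$. Let $K$ be a large constant and $\theta=K^{-n}$.

*Case 1: $|z_1|,\dots,|z_q|<\theta X$.* Take $g=0$, and let $i\le n$ maximize $K^{-i}|z_i|$. Then $|z_i|\ge\theta X$, so $i>q$. Also $|z_j|\le|z_i|/K$ for $j<i$. The polynomial
$$P=t^{n+1-i}\prod_{j=1}^q(1-t/\tau_j)$$
has degree at most $n$ and bounded norm. It gives $\Lambda_0(P)=\pm(n+1-i)!\,z_i+O(|z_i|/K)$. Thus $D\ge cX$ for all nodes.

*Case 2: some $|z_j|\ge\theta X$ with $j\le q$.* If $U\ge X$, put $m=n$ and $r=(X/U)^{\beta/2}$. Otherwise put $m=n-q+1$ and $r=1$. In both cases $m\ge q+1$ and $n+1-m\le q$.

**A polynomial below the output.** Write $z_1(rw)=Xr^{q-1}Y(w)$. The coefficients of $Y$ of degree at least $q$ have modulus at most one. Some coefficient of lower degree has modulus at least $\theta/n!$. Factor
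$$Y(w)=a\prod_{|w_j|\le1}(w-w_j)\prod_{|w_j|>1}(1-w/w_j).$$
The number $|a|$ is comparable to the largest coefficient of $Y$. If $q$ roots had modulus at most $2c_0$, every coefficient of degree less than $q$ would be $O(c_0|a|)$. This is impossible for a small constant $c_0$.

Thus at most $q-1$ roots are that small. Replace each by $\min\{\operatorname{Re}w_j,0\}$, which does not increase its distance from any $w\le0$. Rescale, and add roots at zero as needed. We obtain a monic polynomial $\pi$ of degree $m-2$, with all roots in $[-2c_0r,0]$, such that
$$|z_1(t)|\ge cXr^{q+1-m}|\pi(t)|\qquad(-c_0r\le t\le0).\tag{13}$$

**The hidden motion.** Let $\chi$ be a smooth step from $0$ to $1$ across an interval $I\subset[-c_0r,0]$ of length $cr$. Put $\psi=\mu\pi\chi$, and apply
$$g_1=-\psi,\qquad g_m=\psi^{(m-1)},$$
with all other components zero. This changes $z_j$ by $\psi^{(j-2)}$ for $2\le j\le m$, and leaves the other states unchanged. The changes are $O(\mu)$. Moreover, $g_m$ is supported in $I$, and $|g_m|\le C\mu/r$.

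Since $Xr^{q+1-m}=X^\beta\max\{X,U\}^{1-\beta}$, estimate (13) makes $g_1$ admissible for $\mu\le c\lambda$. To make $g_m$ admissible, choose $I$ by Lemma 2(i) as follows. Here $K_1$ is another large constant.

- **(a)** If $U\ge X$, choose $I$ on which $|z_n(t)|\ge cUr$. Since $\lambda\le hUr^2$, we may take $\mu=c\lambda$.
- **(b)** If $U<X$ and $\max_{m\le j\le n}|z_j|\ge K_1^{-n}X$, choose $I$ on which $|z_m(t)|\ge cX$. Since $\lambda\le hX$, we may take $\mu=c\lambda$.
- **(c)** Otherwise choose $I$ on which $|z_1(t)|\ge cX$, and take $\mu=ch^n\lambda$.

**Choosing between the two states.** Given two lists of $q$ nodes, let $P=\prod(1-t/\tau_j)$ over both lists, with multiplicity. Its degree is $2q\le n$, its norm is bounded, and $(-1)^jP^{(j)}(0)\ge0$ for every $j$.

All roots of $\pi$ are nonpositive, so the hidden motion changes every state at $0$ by a nonnegative amount. It changes $z_m$ by at least $\mu$. As $n+1-m\le q$, the two values of $\Lambda_0(P)$ differ by at least $\mu\tau_q^{-q}$, where $\tau_q$ is the last node of either list.

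Consequently, one of the two states satisfies $D\ge c\mu\tau_q^{-q}$ for *every* list. Otherwise, a violating list for each state would contradict the preceding bound. Choose that state. This proves (12) in cases (a) and (b), and its second inequality in case (c).

In case (c), let $i\le n$ maximize $K_1^i|z_i|$. Then $|z_i|\ge K_1^{-n}X$, so $i\le n-q$. Also $|z_j|\le|z_i|/K_1$ for $i<j\le n$. Use
$$P=t^{n+1-i-q}\prod_{j=1}^q(t-\tau_j),$$
which vanishes at $0$. For $\tau_q\le q\tau_0$ and large $K_1$, it gives $D\ge cX-C\mu\ge c\lambda$ for both states. ∎

We now construct the disturbance. Put $\lambda(t)=M\rho^qE(t)$, where $M$ is a large constant chosen before $c_*$. At $t_0=0$, the argument of Case 1 gives $D\ge cE(0)/h$ for all nodes, so (12) holds there with $\lambda(0)$.

Suppose the disturbance is fixed up to $t_{k-1}$, that (12) holds with $\lambda(t_j)$ at every earlier update $t_j$, and that $|z(t_{k-1})|\ge E(t_{k-1})/2$. Continue with $g=0$ until the next update $t_k$. We claim that
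$$|z(t_k)|\ge E(t_k).\tag{14}$$

If one of the last $q$ holding intervals is longer than $\tau_0$, let $t_j$ be the start of the last such interval. Otherwise put $j=\max\{k-q,0\}$. Write $\tau=t_k-t_j$. Take a polynomial attaining $D$ at $t_j$ for the nodes $t_{j+1}-t_j,\dots,\tau$, repeating the last node if necessary. Identity (4) gives
$$|z(t_k)|\ge cD\tau^{-n}-C\lambda(t_{j+1}).$$
There are three possibilities.

- All these intervals are short and $j=k-q$. Then $q\le\tau\le q\tau_0$, and the right side is at least $(c-C\rho)\lambda(t_j)$. This exceeds $E(t_k)$ for large $M$.
- All are short and $k<q$. Then $D\ge cE(0)/h$ gives (14).
- The first interval has length $\tau_1>\tau_0$. Then $\tau\le q\tau_1$, and the right side is at least $\lambda(t_j)(ch^n\tau_1^{-n-q}-C\rho^{\tau_1})$. Since $h^n\ge\rho^{n^2}$ and $\tau_0\ge n^2+q+1$, this exceeds $E(t_j)\rho^{\tau_1}\ge E(t_k)$.

Thus (14) holds. Let $X$ and $U$ be as in Lemma 4 at $t_k$. Propagating backward over the last interval gives
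$$\max\{X,U\}\ge c\,(t_k-t_{k-1})^{-n}E(t_{k-1})\ge cE(t_k)/\rho .$$
Because $\nu=q+1-\beta$,
$$hX^\beta\max\{X,U\}^{1-\beta}\ge ch\rho^{\beta-1}E(t_k)=cc_*^{-\nu}\rho^qE(t_k)\ge\lambda(t_k)$$
for small $c_*$. Also $\lambda(t_k)\le X$ for small $h$.

Apply Lemma 4 on $[t_k-1,t_k]$. The output up to $t_k$ is unchanged, so the controller makes the same update at the same instant. The state changes by $O(\lambda(t_k))$, leaving $|z(t_k)|\ge E(t_k)/2$, and (12) holds at $t_k$. The induction reaches the interval (9), which completes statement 2 and the theorem. ∎

**Remark 2:** Since $H(R)\to0$, no dwell time serves all initial states. The lower bounds use a single initial state for each $R$, so they hold even if the controller knows it.

**Remark 3:** With a continuous command and the fixed threshold $\xi$ of [1], each update after time $0$ changes the input by at most $\xi$. Take $f=0$, $y_0=0$ and $x_i(0)=(R,0,\dots,0)$. Let $\phi$ be smooth, equal to $t^n$ on $[0,T]$, and zero after $T+1$. Integration by parts gives
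$$n!\,R\le\Big|\int\phi\,du_i\Big|+\Big|\int_T^{T+1}y_i\,\phi^{(n+1)}dt\Big|.$$
Hence (2) requires at least $(cR-C)/\xi$ updates by time $T+1$. For fixed $\xi$, the dwell time is $O(1/R)$, whatever observer or adaptive law is used.

## V. EXAMPLE

The simulation example of [1] has $n=2$, $f_{i,1}=x_{i,1}/(1+x_{i,2}^2)$, $|f_{i,2}|\le0.15$ and $y_0=3\sin2t$. Its graph satisfies Assumption 1, and Assumption 2 holds with $L=6$.

Statement 3 gives an output-feedback controller for this example with dwell time at least $(1-2\varepsilon)T\ln\ln R/\ln R$ for large $R$. No controller improves the leading constant over the whole uncertainty class, even with full state measurements. Table I lists the constants for low orders.

**TABLE I.** The constant $\nu$ in the dwell time $H(R)/\nu$. Intervals denote proved bounds.

| $n$ | Event-triggered, states | Event-triggered, outputs | Time-triggered, states |
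|---|---|---|---|
| 2 | 1 | 1 | 2 |
| 3 | 1 | 4/3 | 3 |
| 4 | 2 | [7/3, 5/2] | 4 |
| 5 | 2 | [5/2, 13/5] | 5 |
| 6 | 3 | [7/2, 11/3] | 6 |

For $n=3$, the fraction has a simple meaning. If each update reduces the scaled state by a factor $\rho$, the best observation window has length about $\rho^{1/3}$. It leaves a relative state error of about $h\rho^{2/3}$. The second subsequent jump, of relative size $\rho^2$, must be large enough to correct this error. Equating the two gives $h=\rho^{4/3}$.

## VI. CONCLUSION

Under time-varying triangular linear-growth uncertainty and exact measurements, the optimal dwell time for fixed-time practical consensus has order $\ln\ln R/\ln R$. Its leading constant is determined for event-triggered and time-triggered state feedback of every order $n\ge2$, and for event-triggered output feedback when $n\le3$. For $n\ge4$, unknown states have a strictly positive cost, but a gap smaller than $2/n$ remains between the constants. The results are asymptotic in $R$, and the constructions use large inputs. Closing this gap and treating time-invariant nonlinearities in the lower bounds remain open.
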